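# A Short Proof of Convergence for the Quadratic Recourse Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birge, Pollock and Qi approximated the two-stage stochastic linear program with fixed recourse, positive recourse costs and random right-hand side by a smooth problem with parameters $k$ and $\epsilon_k$. We derive their error bound and their convergence theorem from one application of the Cauchy–Schwarz inequality, together with linear programming duality and Fatou's lemma. Wherever the second stage is feasible, the bound holds for every $k>0$, and its order improves from $k^{-1/2}$ to $k^{-1}$. If the right-hand side has a finite first moment and the original problem is feasible, every limit point of optimal primal-dual pairs, as $k\to\infty$ and $\epsilon_k\to0$, is optimal. We also give a direct proof of their smoothness theorem for finitely many scenarios.

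## 1 Introduction

The two-stage stochastic linear program with fixed recourse consists of a *master problem*

$$\min\ f(x)=c^tx+E\,\phi(Tx-\xi)\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1}$$

and a *recourse problem*

$$\phi(z)=\min\{q^ty:\ Wy=z,\ y\ge0\}. \tag{2}$$

The decisions are $x\in\Re^n$ and $y\in\Re^s$, and only $\xi\in\Re^r$ is random. Throughout, $q>0$ and $E\|\xi\|<\infty$, where $\|\cdot\|$ is the Euclidean norm. We put $\phi(z)=+\infty$ when (2) is infeasible. Neither complete nor relatively complete recourse is assumed.

The dual feasible set $D=\{u:W^tu\le q\}$ contains $0$. Linear programming duality therefore gives

$$\phi(z)=\sup_{u\in D}u^tz\qquad\text{for every }z, \tag{3}$$

with the supremum attained when (2) is feasible.

Since $\phi$ may be nonsmooth or infinite, Birge, Pollock and Qi [4] replaced it by a quadratic recourse function $\phi_k$. Their main result is that the new problem approximates (1). It has two parts:

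- an error bound for the recourse function [4, Theorem 3];
- the optimality of limit points of primal-dual solutions [4, Theorem 7].

For the first part, they show that the constraint residual tends to zero, form an auxiliary linear program, and apply perturbation theory for large $k$. For the second, they combine three epi-convergence theorems from [2, 5] with a passage to the limit in the gradient conditions. We know of no later simplification of these proofs.

Here both parts follow from a single inequality, valid for every dual *feasible* vector $u$. Choosing $u$ optimal gives the error bound. Holding $u$ fixed as $k\to\infty$, and then taking the supremum over $u$, gives the convergence theorem. No perturbation theorem, epi-convergence theorem or limit of gradients is needed, and infeasible second stages require no separate treatment.

Section 2 defines $\phi_k$, shows that it is convex, and describes related work. Section 3 reproves the smoothness result [4, Theorem 1]. Section 4 proves the main result and can be read directly after Section 2. Section 5 concludes.

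## 2 The Recourse Function as a Distance

For $k>0$ and $\epsilon_k>0$, the functions introduced in [4] are

$$\tilde\phi_k(z)=\min_{y\ge0}\sqrt{(q^ty)^2+k\|Wy-z\|^2},\qquad \phi_k(z)=\sqrt{\tilde\phi_k(z)^2+\epsilon_k}. \tag{4}$$

We write them as functions of $z=Tx-\xi$. The approximate master problem is

$$\min\ f_k(x)=c^tx+E\,\phi_k(Tx-\xi)\quad\text{s.t.}\quad Ax=b,\ x\ge0. \tag{5}$$

Let

$$B=\begin{pmatrix}q^t\\ \sqrt k\,W\end{pmatrix},\qquad Mz=\begin{pmatrix}0\\ \sqrt k\,z\end{pmatrix},\qquad C=\{By:y\ge0\}.$$

The cone $C$ is finitely generated, hence closed and convex. Thus the minimum in (4) is attained, and

$$\tilde\phi_k(z)=\operatorname{dist}(Mz,C). \tag{6}$$

**Lemma 1** *The functions $\phi_k$ and $f_k$ are finite and convex.*

**Proof.** The distance to a convex set is convex, and $a\mapsto\sqrt{a^2+\epsilon_k}$ is convex and increasing for $a\ge0$. So $\phi_k$ and $f_k$ are convex. Taking $y=0$ in (4) gives $0\le\phi_k(z)\le\sqrt k\|z\|+\sqrt{\epsilon_k}$, so the expectation in (5) is finite. □

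This corrects the remark in [4, Section 3] that the expected quadratic recourse function need not be convex.

The construction has several relatives. Squaring the objective in a penalty function appears in Morrison [9]. Other quadratic or smoothed recourse models are treated in [1, 6, 13].

Closest to (4) is the work of Planiden and Wang [10, Section 5] on gauges, that is, nonnegative, positively homogeneous convex functions. They show that the square root of the Moreau envelope of a squared gauge is again a gauge, differentiable off its kernel. Since $\tilde\phi_k^2$ is a Moreau envelope of $\phi^2$, the convexity and first-order differentiability of $\phi_k$ also follow from their result. Friedlander, Macêdo and Pong [8] study the analogous envelope with a maximum in place of the root of a sum of squares. Their polarity identity is a counterpart of the lower bound in Theorem 2 below.

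Estimating a penalty function through a Lagrange multiplier is a classical device; see [3] for this theory. Our contribution is to apply it to (4) in a form that yields both parts of the main result of [4].

## 3 Differentiability of the Approximate Problem

Let $F$ be a locally Lipschitz map. Its Clarke Jacobian $\partial F(x)$ is the convex hull of the limits of $\nabla F(x')$ as $x'\to x$ through points of differentiability. Following Qi and Sun [11], we call $F$ *semismooth* if, for all $x$ and $h$, the vectors $Vh'$ with $V\in\partial F(x+\tau h')$ have a limit as $\tau\downarrow0$ and $h'\to h$. A function is $SC^1$ if it is continuously differentiable with a semismooth gradient.

The next fact is standard (see [7, Chapter 7]). We include a proof for completeness.

**Lemma 2** *Let $F$ be locally Lipschitz and let $F_1,\dots,F_N$ be continuously differentiable. If $I(x)=\{i:F_i(x)=F(x)\}$ is nonempty for every $x$, then $F$ is semismooth.*

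**Proof.** By continuity, $I(x')\subseteq I(x)$ for $x'$ near $x$. So if $x'=x+\tau h'$ with $\tau\downarrow0$ and $h'\to h$, then for every $i\in I(x')$,

$$\frac{F(x')-F(x)}{\tau}=\nabla F_i(x)h+o(1)=\nabla F_i(x')h'+o(1). \tag{7}$$

For $h'=h$, the quotient is continuous in $\tau$ and approaches the finite set $S(x,h)=\{\nabla F_i(x)h:i\in I(x)\}$. It therefore converges to one element $F'(x;h)$ of that set. Applying this at points of differentiability, and taking limits and convex hulls, gives $\partial F(x)h\subseteq\operatorname{conv}S(x,h)$ for all $x$ and $h$.

By this inclusion at $(x',h')$, each $Vh'$ with $V\in\partial F(x')$ differs by $o(1)$ from the quotient in (7). That quotient tends to $F'(x;h)$ because $F$ is locally Lipschitz. □

**Theorem 1** *The function $f_k$ is continuously differentiable. If $\xi$ takes finitely many values, then $f_k$ is $SC^1$.*

**Proof.** Let $\Pi$ be the projection onto $C$, and let $R(v)=v-\Pi(v)$. Since $\Pi$ is nonexpansive, $R$ is Lipschitz. The convex function $\operatorname{dist}^2(\cdot,C)$ satisfies

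$$\operatorname{dist}^2(v+h,C)\le\|R(v)+h\|^2,$$

with equality at $h=0$. Its only subgradient at $v$, and hence its gradient, is therefore $2R(v)$. By (6),

$$\nabla f_k(x)=c+T^tE\,G\bigl(R(M(Tx-\xi))\bigr),\qquad G(w)=\frac{M^tw}{\sqrt{\|w\|^2+\epsilon_k}}. \tag{8}$$

As $G$ is smooth and bounded, dominated convergence justifies differentiating under the expectation and shows that $\nabla f_k$ is continuous.

Given $v$, write $\Pi(v)=By$ with $y\ge0$, and let $J=\{j:y_j>0\}$. For $j\in J$, the derivative of $\|v-By\|^2$ with respect to $y_j$ vanishes. Thus $R(v)$ is orthogonal to the columns of $B$ indexed by $J$, while $\Pi(v)$ lies in their span. Hence $R(v)=R_Jv$, where $R_J$ is the orthogonal projector onto the orthogonal complement of that span.

If $\xi$ takes finitely many values, the expectation in (8) is a finite sum, so $\nabla f_k$ is locally Lipschitz. At each point it equals one of the finitely many smooth maps obtained by replacing $R$ with some $R_J$ in each term. Lemma 2 now applies. □

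## 4 Convergence to the Linear Recourse Problem

All the results of this section rest on the following inequality.

**Theorem 2** *For every $z\in\Re^r$, $u\in D$ and $0<k\le K$,*

$$\frac{u^tz}{\sqrt{1+\|u\|^2/k}}\ \le\ \tilde\phi_k(z)\ \le\ \tilde\phi_K(z)\ \le\ \phi(z). \tag{9}$$

**Proof.** For $y\ge0$ we have $u^tWy\le q^ty$. By the Cauchy–Schwarz inequality,

$$u^tz\ \le\ q^ty+u^t(z-Wy)\ \le\ \sqrt{1+\|u\|^2/k}\ \sqrt{(q^ty)^2+k\|Wy-z\|^2}.$$

Minimizing over $y$ gives the first inequality. The others hold because the expression minimized in (4) is nondecreasing in $k$ and equals $q^ty$ when $Wy=z$. □

The first part of the main result is a special case.

**Theorem 3** *Suppose that (2) is feasible, and let $u$ be any optimal dual solution. Then, for every $k>0$,*

$$0\le\phi(z)-\tilde\phi_k(z)\le\left(1-\frac1{\sqrt{1+\|u\|^2/k}}\right)\phi(z)\le\min\left\{\frac{\|u\|}{\sqrt k},\ \frac{\|u\|^2}{2k}\right\}\phi(z). \tag{10}$$

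*In particular, $\tilde\phi_k(z)$ increases to $\phi(z)$ as $k\to\infty$.*

**Proof.** Put $u^tz=\phi(z)$ in (9). For the last inequality, let $a=\|u\|/\sqrt k$ and use

$$1-(1+a^2)^{-1/2}\le\sqrt{1+a^2}-1\le\min\{a,a^2/2\}.\qquad\square$$

Theorem 3 of [4] bounds the relative error by $\alpha/\sqrt k$ for sufficiently large $k$, where $\alpha$ is the largest norm of an optimal dual solution. This follows from (10), which holds for all $k$ and allows the dual solution of smallest norm.

**Corollary 1** *Suppose that (2) is feasible, and let $y_k$ attain the minimum in (4). Then $\|Wy_k-z\|\to0$ as $k\to\infty$. If also $\epsilon_k\to0$, then $\phi_k(z)\to\phi(z)$.*

**Proof.** We have $\sqrt k\|Wy_k-z\|\le\tilde\phi_k(z)\le\phi(z)$. The second claim follows from Theorem 3 and $\tilde\phi_k\le\phi_k\le\tilde\phi_k+\sqrt{\epsilon_k}$. □

**Example.** The example in [4] has $q=(1,1,1)^t$ and $Wy=(y_1+y_3,\ y_2+y_3)^t$. Two right-hand sides are considered there, both with $\phi(z)=1$. In each case, the optimal dual solution $u$ and the vector $y$ below give matching lower and upper bounds on $\tilde\phi_k(z)$.

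| $z$ | $u$ | $y$ | $\tilde\phi_k(z)$ | range |
|---|---|---|---|---|
| $(1,\frac12)$ | $(1,0)$ | $(\frac{k}{k+1}-\frac12,\ 0,\ \frac12)$ | $(1+\frac1k)^{-1/2}$ | $k\ge1$ |
| $(1,1)$ | $(\frac12,\frac12)$ | $(0,\ 0,\ \frac{2k}{2k+1})$ | $(1+\frac1{2k})^{-1/2}$ | $k>0$ |

So the first upper bound in (10) is attained, and the order $1/k$ cannot be improved. The faster convergence observed in [4] at $z=(1,1)$ is explained by the smaller norm of $u$.

We turn to the second part of the main result. For $g=f$ or $g=f_k$, an *optimal primal-dual pair* is a saddle point $(\bar x,\bar\pi)$ of the Lagrangian. This means that $A\bar x=b$, $\bar x\ge0$, $g(\bar x)<\infty$, and

$$g(\bar x)\le g(x)+\bar\pi^t(b-Ax)\qquad\text{for all }x\ge0. \tag{11}$$

In [4], the pairs for (5) are described by feasibility and the conditions

$$\nabla f_k(\bar x)-A^t\bar\pi=\rho\ge0,\qquad\rho^t\bar x=0. \tag{12}$$

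These are the first-order conditions for $\bar x$ to minimize the right side of (11) over $x\ge0$. Since $f_k$ is convex, the two descriptions agree.

**Theorem 4** *Suppose that $E\|\xi\|<\infty$ and that $f(x)<\infty$ for some $x\ge0$. Let $(x^k,\pi^k)$ be optimal primal-dual pairs for (5) along a sequence with $k\to\infty$ and $\epsilon_k\to0$. Then every limit point $(x^*,\pi^*)$ is an optimal primal-dual pair for (1).*

**Proof.** Pass to a subsequence converging to $(x^*,\pi^*)$. Then $Ax^*=b$ and $x^*\ge0$. For each value of $\xi$ and each $u\in D$, the first inequality in (9) gives

$$\liminf_k\phi_k(Tx^k-\xi)\ge u^t(Tx^*-\xi).$$

By (3), the supremum of the right side over $u\in D$ is $\phi(Tx^*-\xi)$, finite or not. Since $\phi_k\ge0$, Fatou's lemma yields $f(x^*)\le\liminf_k f_k(x^k)$.

The upper bound in (9) gives $f_k\le f+\sqrt{\epsilon_k}$. So (11) for $f_k$ implies

$$f_k(x^k)\le f(x)+\sqrt{\epsilon_k}+(\pi^k)^t(b-Ax)\qquad\text{for all }x\ge0.$$

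Letting $k\to\infty$, we obtain

$$f(x^*)\le f(x)+(\pi^*)^t(b-Ax)\qquad\text{for all }x\ge0.$$

This is (11) for $f$. Choosing $x\ge0$ with $f(x)<\infty$ shows that $f(x^*)$ is finite. □

This proves [4, Theorem 7] with first moments in place of second moments. The assumption that $f$ is finite at some $x\ge0$ is implicit there, since otherwise (1) is infeasible. We use it only in the last sentence of the proof.

**Remark.** The conclusion can also be written in the form (12), with a subgradient of $f$ in place of the gradient. Write the polyhedron $D$ as $\operatorname{conv}\{u_i\}+\operatorname{cone}\{d_j\}$ with finitely many generators. By (3), $f$ is the finite convex function $c^tx+E\max_iu_i^t(Tx-\xi)$ plus the indicator of the polyhedron

$$\{x:\ d_j^tTx\le\operatorname{ess\,inf}d_j^t\xi\ \text{ for all }j\}.$$

Subdifferentials add for a finite convex function and indicators of polyhedra with a common point [12, Theorem 23.8]. Hence (11) gives some $\gamma\in\partial f(x^*)$ with $\gamma-A^t\pi^*=\rho\ge0$ and $\rho^tx^*=0$.

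## 5 Conclusions

For fixed recourse with positive costs, the approximation results of Birge, Pollock and Qi reduce to inequality (9). At a feasible second stage, an optimal dual vector turns it into a sharp error bound. For a feasible problem with an integrable right-hand side, the same inequality and Fatou's lemma carry the saddle-point condition to the limit. This last step follows the usual lower-limit and upper-limit pattern of epi-convergence [2, 5], but (9) supplies both limits directly, so the general theory is not needed.
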